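# The cost of letting bidders choose the precision of predicted prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who compares offers by their estimated values should discount imprecise estimates. But bidders influence precision, and a weak bidder gains from noise. We find the exact worst-case cost of this behavior.

Bidders are independent. Their values are nonnegative, with finite variance, and all distributions are known. Each bidder chooses a format from a finite menu, partially ordered by precision, up to a private limit. We assume that a higher limit is not bad news about value. Then a least squares score, constrained never to fall when data is added, makes the most precise available format a dominant choice. For any finite set of feasible allocations, the score earns at least a fraction $\beta$ of the revenue of a seller who sees all available data. For menus of width $w$ and height $h\ge2$, this fraction solves

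$$wh\left(1-(1-\beta)^{1/h}\right)=1+(w-1)\beta .$$

It exceeds $1-1/e$ for totally ordered menus and has order $1/\sqrt w$ in general. For every $w$ and $h$, auctions with many identical slots show that no mechanism without side payments guarantees more.

*JEL classification:* C44, D44, D82

*Keywords:* Auction, Prediction, Selection bias, Evidence, Isotonic regression

## 1. Introduction

An advertiser may offer to pay per impression, per click, or per action. The publisher knows what the first kind of offer is worth and has to estimate the other two. Bax et al. (2012) showed that the largest estimate is the wrong thing to select. With three or more i.i.d. values and normal errors of unequal size, it is better to maximize $X_i-c\sigma_i$ for some $c>0$, where $X_i$ is an estimate and $\sigma_i$ is its standard deviation. They closed by asking how such corrections interact with bidding strategy, and suggested that bidders might respond with firmer bids.

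Some bidders will do the opposite. Suppose an offer has value $\mu$ and must beat a rival score $y>\mu$. It wins with probability $1-\Phi(c+(y-\mu)/\sigma)$, which increases with $\sigma$ whatever $c$ is. The bidder prefers a noisier estimate, and can get one by paying for a rarer action or showing less of its record.

The seller could refuse imprecise offers. However, some good advertisers have short records, and others cannot bear the risk of paying per impression. The seller cannot tell a bidder who is unable to be precise from one who is unwilling. How much revenue does this cost, and what correction should the seller use?

This paper answers both questions for independent bidders with nonnegative values of finite variance and known distributions. We require that the ability to be more precise is not bad news about value. Without that condition there is no constant guarantee.

The correction is a regression of value on data, constrained so that more data never lowers the prediction. Its guarantee does not depend on the distributions, the number of bidders, or the feasible allocations. It depends only on the width and height of the menu of formats. If the formats are totally ordered, the seller keeps more than $1-1/e\approx63\%$ of the revenue available with full disclosure. If $w$ formats can be mutually incomparable, the guarantee for tall menus is asymptotic to $\sqrt{2/w}$.

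For each width and height, our constant is the best possible among mechanisms without side payments. The matching examples have many slots and non-normal errors. For one slot and totally ordered menus, we place the best constant between $1-1/e$ and $2/3$.

Section 2 reviews earlier work, and Section 3 states the main results. Section 4 treats single slots and second prices. Section 5 gives corrections for slot auctions that need less information. Section 6 lists open problems.

## 2. Related work

One line of work follows Bax et al. (2012) in taking precision as given. Azizzadenesheli et al. (2023) show that linear corrections can be arbitrarily far from optimal, and give prior-free rules for markets with enough low-noise offers. Mahdian et al. (2022) approximate the minimax regret using additive offsets. In neither paper do bidders choose their noise.

A second line studies the choice of price type. Agarwal et al. (2009) describe skewed bidding in pay-per-action auctions. Goel and Munagala (2009) and Zhu and Wilbur (2011) analyze auctions that accept both per-impression and per-click bids.

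A third line studies agents who can withhold evidence and whose stock of evidence is private. It includes Dye (1985), Glazer and Rubinstein (2006), Hart et al. (2017), and Rappoport (2025). Ben-Porath et al. (2019) treat allocation among several such agents. Hoefer et al. (2020) and Krishnaswamy et al. (2020) study how to compute optimal decisions. The score we use is not new. It is the isotonic projection of Brunk (1965), and it is the optimal reward scheme of this literature when loss is quadratic. Our contribution is the sharp comparison of that score with full disclosure. We know of no earlier bound of this kind for competing bidders.

The closest worst-case results concern different games. Ben-Porath et al. (2018) obtain a tight factor of two when the prospect of disclosure distorts an agent's choice of project. Banerjee et al. (2025) let competing agents commit to arbitrary signals before learning their values. They bound the price of anarchy between 2 and 22.19. Our bidders make no commitment and have private limits on what they can prove.

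Our proof borrows from online trading. Along one chain of formats, the acceptance steps in Appendix A are a form of the threat-based policy of El-Yaniv et al. (2001). Related devices appear in Dawid et al. (2011) and Syrgkanis and Tardos (2013). The new steps are to combine several chains within one unit of probability and to construct a market in which the combination is exactly optimal. Section 5 uses the median threshold of Samuel-Cahn (1984).

## 3. Theory of strategic precision

This section determines how much revenue a seller can protect. As in the theory of Bax et al. (2012), offers are fixed and the seller collects the actual values of the offers it accepts. Section 4 adds prices.

A *menu* is a finite partially ordered set of *formats*. Format $p$ shows the seller data $D_p$. If $p\le q$, then $D_p$ is a measurable function of $D_q$. The *height* of a menu is the size of its longest chain. The *width* is the largest number of mutually incomparable formats.

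A bidder has an offer value $\mu\ge0$ with $E\mu^2<\infty$, data $(D_p)$, and a *capacity* $\tau$ in the menu. Together these form its *type*. The bidder may submit any format $p\le\tau$, and may know its whole type when it does so. The seller sees only $p$ and $D_p$. The $n$ bidders have independent types with known distributions. Distributions and menus may differ among bidders. We omit the bidder index when discussing one bidder.

The seller selects $x$ from a nonempty finite set $\mathcal X\subset[0,\infty)^n$ and earns $\sum_i x_i\mu_i$. Bidder $i$ wants to maximize the expectation of $x_i$. Define

$$f(a)=\max_{x\in\mathcal X}\sum_i x_ia_i,\qquad T=E[\mu\mid\tau,D_\tau],\qquad \mathrm{OPT}=E f(T_1,\dots,T_n).$$

Thus OPT is the best expected revenue for a seller who sees every capacity and all available data.

Let $U_p=E[\mu\mid D_p,\ \tau\ge p]$, taken as a finite nonnegative function of $D_p$. This is the expected value of a bidder who is *able* to show $D_p$. We assume that it is at least the expected value of a bidder who can show $D_p$ and no more:

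$$U_\tau\ge T\quad\text{almost surely.}\tag{A}$$

Condition (A) holds with equality if capacity is independent of value and data. It also holds with equality if the menu is a chain and $\tau$ is a stopping time for the data, as when past results determine how long an ad has run.

A *monotone score* is a family $Z=(Z_p)$, where $Z_p\in[0,\infty]$ is a measurable function of $D_p$, and $Z_p\le Z_q$ whenever $p\le q$. The *isotonic score* $S$ is a monotone score that minimizes

$$E(\mu-S_\tau)^2 .$$

The *isotonic rule* gives each bidder the isotonic score of its submitted format. It then selects an allocation that maximizes the sum of $x_i$ times the scores, taking the lexicographically smallest in case of a tie.

For integers $w\ge1$ and $h\ge2$, define $\beta=\beta(w,h)=1-r^h$, where $r\in(0,1)$ solves

$$wh(1-r)=1+(w-1)(1-r^h).\tag{1}$$

The root is unique, because the left side minus the right side decreases strictly from $w(h-1)$ to $-1$ on $[0,1]$.

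**Theorem 3.1.** *Let the bidders be independent and satisfy (A), with nonnegative values of finite variance. Let every menu have width at most $w$ and height at most $h$. Under the isotonic rule, submitting the capacity is a weakly dominant strategy. When bidders do so, expected revenue is at least $\beta(w,h)\,\mathrm{OPT}$, for every $\mathcal X$.*

For the converse, a *mechanism* lets each bidder submit available formats together with any unverifiable message. The seller commits to any allocation rule, possibly random. There are no payments beyond the offers themselves, and bidders know their types.

**Theorem 3.2.** *Let $w\ge1$, $h\ge2$, and $\varepsilon>0$. There is an auction of identical slots, with at most one slot per bidder, that has the following properties. The bidders are i.i.d., the menu has width $w$ and height $h$, and capacity is independent of value and data. Every Bayes–Nash equilibrium of every mechanism earns at most $(\beta(w,h)+\varepsilon)\,\mathrm{OPT}$.*

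Table 1 gives some values. The first row is $1-(1-1/h)^h$. As $h$ grows, $\beta(w,h)$ decreases to the root of $-w\ln(1-\beta)=1+(w-1)\beta$, which is asymptotic to $\sqrt{2/w}$ for large $w$.

**Table 1.** The optimal guarantee $\beta(w,h)$.

| | $h=2$ | $h=3$ | $h\to\infty$ |
|---|---|---|---|
| $w=1$ | 0.750 | 0.704 | 0.632 |
| $w=2$ | 0.657 | 0.608 | 0.536 |
| $w=3$ | 0.598 | 0.549 | 0.480 |

Width also determines the order of the guarantee for each individual menu that has a most precise format.

**Corollary 3.3.** *Fix a menu of width $w\ge2$ with a greatest element. Consider the largest fraction of OPT that mechanisms can guarantee over all instances of Theorem 3.1 with this menu. It lies between $1/(1+\sqrt{w/2})$ and $2/(1+\sqrt w)$.*

Appendices A and B contain the proofs. A small example shows where revenue is lost. Let $\mu=1$ with small probability $\delta$, and $\mu=0$ otherwise. One format shows nothing and the other shows $\mu$. Independently of value, half of the bidders can use the second format. There are $n/2$ slots, with $n$ large.

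With full disclosure, the seller accepts the proven ones and fills the remaining slots with bidders who have no data. This earns about $n\delta$. But a bidder who can prove a zero will claim to have no data. The isotonic score pools these two groups at about $\delta/2$. Revenue is then about $n\delta/2+(n/2)(\delta/2)=3n\delta/4$.

For the general case, imagine that accepting a bidder costs the seller $v$. We read the bidder's data from coarse to fine along each chain of the menu. Whenever $U_p$ reaches a new high above $v/\beta$, we grant some additional probability of acceptance. Later data cannot revoke the grant, so acceptance is monotone. Eq. (1) is the condition that the grants never total more than one. The result is that $S_\tau$ dominates $\beta T$ in the increasing convex order. Independence then extends the comparison from one bidder to any allocation problem.

Condition (A) cannot be dropped. In the two-format menu above, take one slot and $\delta=1/n$, and give the larger capacity exactly to the bidders with value zero. Capacity reveals value, so $\mathrm{OPT}\ge1-1/e$. But each bidder wins at least as often with value zero as with value one, so any equilibrium earns at most $1/n$.

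Commitment is less important. Suppose there are finitely many pairs $(p,D_p)$, each having positive probability as $(\tau,D_\tau)$. Hart et al. (2017) prove that, in a finite evidence game with single-peaked payoffs for the principal, the truth-leaning equilibrium outcome is unique and equals the optimal outcome under commitment. With quadratic loss, this says that $S_\tau$ is the seller's posterior mean in that equilibrium. So a seller who just predicts correctly, given those strategies, attains the bound of Theorem 3.1.

## 4. Strategic precision in display advertising

This section applies the theory to display auctions. Subsection 4.1 relates formats to price types. Subsection 4.2 considers a single ad call, and Subsection 4.3 adds per-response prices.

### 4.1. Price types and formats

Normal errors give a totally ordered menu. Fix noise levels $\sigma_1>\dots>\sigma_h\ge0$. Generate each estimate by adding independent noise to the next more precise one, and let $D_j$ consist of the first $j$ estimates. A seller who holds only estimate $j$ can simulate the coarser ones, so nothing more needs to be collected.

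If per-action, per-click, and per-impression offers are modeled as three such levels, Theorem 3.1 guarantees $19/27$ of OPT. If bidders can also cut their records short, the menu is a product of two chains. Its width is at most three, so the guarantee exceeds $0.479$ however long the records are.

### 4.2. Selling one ad call

With one slot, the isotonic rule selects the highest score. For totally ordered menus, its guarantee is close to the best possible.

**Proposition 4.1.** *For every $\varepsilon>0$, there is a one-slot auction with i.i.d. bidders, a totally ordered menu, and capacity independent of value and data, in which every equilibrium of every mechanism earns at most $(2/3+\varepsilon)\,\mathrm{OPT}$.*

So the best one-slot guarantee over all totally ordered menus lies in $[1-1/e,\ 2/3]$. We have not determined its exact value.

### 4.3. Charging second prices

Now let $\mu_i$ be a response rate. Formats differ in the data they show, but all are billed on the same response. Bidder $i$ has a private value $b_i\ge0$ per response and maximizes value minus payments. These values are independent of one another and of all types.

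Choose nonnegative nondecreasing functions $\varphi_i$. Collect bids and formats, and run the isotonic rule with each score multiplied by $\varphi_i$ of the bid. Let $x_i(z)$ be the allocation to bidder $i$ when it bids $z$, with everything else fixed. If $x_i(z)>0$, charge

$$z-\frac1{x_i(z)}\int_0^z x_i(u)\,du$$

per response. For one slot and $\varphi_i(z)=z$, this is the usual second-price auction, with the isotonic score as the predicted response rate.

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, bidding $b_i$ and submitting the capacity is weakly dominant. When bidders do so, the following hold.*

*(a) If $\varphi_i(z)=z$, then for every $b$, expected welfare is at least $\beta(w,h)\,Ef(b_1T_1,\dots,b_nT_n)$.*

*(b) Suppose $\mathcal X$ is closed under setting coordinates to zero. Suppose $b_i$ has a continuous positive density on $[0,\bar b_i]$ and a nondecreasing virtual value, and let $\varphi_i$ be the positive part of that virtual value. Then expected revenue is at least $\beta(w,h)$ times that of Myerson's optimal auction with the rates $T_i$ public.*

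Appendix C gives the proof. Theorem 3.2 concerns fixed offers, so it does not show that these two guarantees are tight.

## 5. Strategic precision in search advertising

This section considers pages with several slots, again with fixed offers. Subsection 5.1 describes the setting. Subsection 5.2 gives corrections that do not use the distribution of capacities.

### 5.1. Slot auctions

Let the slots have weights $\alpha_1\ge\alpha_2\ge\dots\ge0$. An offer in slot $k$ pays $\alpha_k\mu_i$. The isotonic rule assigns slots in order of score. Theorems 3.1 and 3.2 show that $\beta(w,h)$ is the exact worst-case guarantee for this class of auctions. One score serves all slots.

To compute that score, the seller needs the distribution of capacities. This may be hard to learn when bidders have been hiding them.

### 5.2. Adjusting without knowing capacities

Suppose capacity is independent of value and data. Then $U_p=E[\mu\mid D_p]$ is the ordinary Bayesian correction. Define the *peak score*

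$$M_q=\max_{p\le q}U_p .$$

It credits a bidder with the best prediction it could have obtained by withholding data.

There is also a randomized version. By Dilworth's (1950) theorem, a menu of width at most $w$ can be partitioned into $w$ chains, some possibly empty. Independently for each bidder, choose $\ell$ of these chains uniformly at random. Take the maximum only over formats in the chosen chains, with an empty maximum equal to zero. Both scores are monotone, so submitting the capacity is weakly dominant.

**Theorem 5.1.** *Consider a slot auction with independent bidders, menus of width at most $w$, and capacity independent of value and data. Ranking by peak score earns at least $\mathrm{OPT}/(w+1)$. The randomized version with $\ell=\lceil\sqrt w\,\rceil$ earns at least $\mathrm{OPT}/(4\sqrt w+2)$.*

Appendix C gives the proof. For totally ordered menus, the peak score keeps half of OPT. For wide menus, ignoring most formats at random attains the optimal order $1/\sqrt w$. So in this setting, knowing the distribution of capacities improves the worst-case guarantee by only a constant factor.

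## 6. Conclusion

When bidders control precision, a correction for selection bias must also remove the reward for hiding data. For independent bidders satisfying (A), a monotonicity constraint in the regression does this at a cost that depends only on the width and height of the menu. In the worst case, no mechanism without side payments does better.

The results also bear on menu design. Adding finer levels to a single chain never takes the guarantee below $1-1/e$. Adding incomparable formats, such as unrelated definitions of a conversion, can take it toward zero.

Several questions remain. The exact constants for a single slot, and for normal errors, are open. It would be useful to know how much data is needed to learn a score with a similar guarantee. Our bidders also have one identity and one record. A bidder who can discard its record and start again has options that this model does not cover.

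## Appendix A. Proof of Theorem 3.1

**Proof.** Suppose $x$ and $x'$ are maximizers for score vectors $a$ and $a'$ that differ only in coordinate $i$. Adding the two optimality inequalities gives $(x_i'-x_i)(a_i'-a_i)\ge0$. So a higher score never lowers a bidder's allocation. Scores are monotone, so submitting the capacity is weakly dominant.

Write $I=S_\tau$. Lemma A.1 below shows that $E[\mu\mid I]=I$. The allocation is a function of $(I_1,\dots,I_n)$, and bidders are independent. So expected revenue is

$$E\sum_i x_i\mu_i=E\sum_i x_iI_i=Ef(I_1,\dots,I_n).$$

As a function of one coordinate $a\ge0$, $f$ is a maximum of finitely many affine functions with nonnegative slopes. It is therefore a constant plus a nonnegative combination of functions $(a-v)^+$ with $v\ge0$. Lemma A.2 shows that $E(I-v)^+\ge E(\beta T-v)^+$. By independence, we can replace $I_i$ by $\beta T_i$, one bidder at a time, without increasing the expectation. Hence

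$$Ef(I_1,\dots,I_n)\ge Ef(\beta T_1,\dots,\beta T_n)=\beta\,\mathrm{OPT}.\qquad\blacksquare$$

It remains to prove the lemmas.

**Lemma A.1.** *An isotonic score exists. It satisfies $E[\mu\mid I]=I$, and $E[(\mu-I)Z_\tau]\le0$ for every bounded monotone score $Z$.*

**Proof.** The square-integrable variables $Z_\tau$, with $Z$ a monotone score, form a convex cone in $L^2$. To see that the cone is closed, take a convergent sequence and pass to a subsequence that converges almost surely. The upper limits of the scores, taken format by format, form a monotone score that represents the limit. So $\mu$ has a projection $I=S_\tau$ on the cone. Scores of available formats are at most $I$, so they are almost surely finite.

For $\epsilon>0$, the score $S+\epsilon Z$ is monotone. Optimality of $S$ gives $E[(\mu-I)Z_\tau]\le0$.

Let $\psi$ be Lipschitz with compact support in $(0,\infty)$. For small $\epsilon$, the maps $a\mapsto a\pm\epsilon\psi(a)$ are nondecreasing and fix zero. So they preserve monotone scores, and $E[(\mu-I)\psi(I)]=0$. Hence $E[\mu\mid I]=I$ on $\{I>0\}$. On $\{I=0\}$ we have $E[\mu\mid I]\ge I$. Taking $Z=1$ gives $E\mu\le EI$, so equality holds there too. ∎

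**Lemma A.2.** *For every $v\ge0$, $E(I-v)^+\ge E(\beta T-v)^+$.*

**Proof.** The case $v=0$ follows from $EI=E\mu=ET$. Let $v>0$. Use Dilworth's theorem to partition the menu into $w$ chains, some possibly empty. For a format $p$ in chain $C$, define

$$t_p=\min\Big(\beta,\ \min_{p'\in C,\ p'\le p}\frac v{U_{p'}}\Big),\qquad d_p=\frac{t_p^--t_p}{1-t_p}.$$

Here $v/0=\infty$, and $t_p^-$ is the value of $t$ at the preceding format in $C$, or $\beta$ if there is none. Both $t_p$ and $d_p$ are bounded nonnegative functions of $D_p$.

If $d_p>0$, then $t_p=v/U_p$. So $vd_p=t_pd_pU_p$, and the definition of $U_p$ gives

$$v\,E[d_p;\ \tau\ge p]=E[\mu\,t_pd_p;\ \tau\ge p].\tag{2}$$

For any format $q$ and chain $C$, let

$$g_C(q)=\sum_{p\in C,\ p\le q}(1-t_p)d_p,\qquad e_C(q)=\sum_{p\in C,\ p\le q}t_pd_p .$$

The first sum telescopes to $\beta$ minus the last value of $t$ in it, or is zero if it is empty. Define

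$$Z_q=\max_C g_C(q)+\sum_C e_C(q).$$

Each summand is nonnegative and is determined by $D_q$, so $Z$ is a monotone score. Lemma A.3 shows that $Z\le1$. By Lemma A.1,

$$E(I-v)^+\ge E[(I-v)Z_\tau]\ge E[(\mu-v)Z_\tau].\tag{3}$$

Bounding the maximum by a sum gives $Z_\tau\le\sum_{p\le\tau}d_p$. Summing Eq. (2) over $p$ then gives

$$v\,EZ_\tau\le E\Big[\mu\sum_C e_C(\tau)\Big].$$

So the right side of Eq. (3) is at least $E[\mu\max_C g_C(\tau)]$. The chain that contains $\tau$ has $g_C(\tau)=\beta-t_\tau\ge(\beta-v/U_\tau)^+$. Condition on $(\tau,D_\tau)$ and apply (A):

$$E(I-v)^+\ge E\big[\mu(\beta-v/U_\tau)^+\big]=E\big[T(\beta-v/U_\tau)^+\big]\ge E(\beta T-v)^+.\qquad\blacksquare$$

**Lemma A.3.** *For every format $q$, $Z_q\le1$.*

**Proof.** Fix the data. For each chain, list $\beta$ followed by the values $t_p$ for its formats $p\le q$. Each list is nonincreasing. Say that a step from $t'$ to $t$ has size $d=(t'-t)/(1-t)$.

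Let $C^*$ maximize $g_C(q)$. Append a final entry $0$ to every list except that of $C^*$. The step sizes for $C^*$ add to $g_{C^*}(q)+e_{C^*}(q)$. For any other chain, the appended step has size $\beta-g_C(q)$, so the sizes add to $\beta+e_C(q)$. The total of all step sizes is therefore

$$Z_q+(w-1)\beta .$$

The chain containing $q$ has at most $h$ formats $p\le q$. Each other chain has at most $h-1$, since $q$ could be placed above them. Counting the $w-1$ appended steps, there are at most $wh$ steps. Add steps of size zero to make exactly $wh$.

Since $1-d=(1-t')/(1-t)$, the product of $1-d$ along one list is at least $1-\beta=r^h$. So the product over all steps is at least $r^{wh}$. By the inequality of arithmetic and geometric means, the average of $1-d$ is at least $r$. Hence

$$Z_q+(w-1)\beta\le wh(1-r).$$

By Eq. (1), the right side equals $1+(w-1)\beta$. ∎

## Appendix B. Proofs of Theorem 3.2, Corollary 3.3, and Proposition 4.1

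All three proofs use one family of bidders. Fix numbers $1>t_1>\dots>t_{h-1}>0$ and a small $\eta>0$.

*Menu.* There are $w$ chains $(m,1)<\dots<(m,h-1)$, for $m=1,\dots,w$. A further format $\top$ lies above them all.

*Value.* The bidder has a finite state. An event $J$ has probability $\eta^2$, and $\mu$ is its indicator. For each $m$, there are events $B_{m,1}\supset\dots\supset B_{m,h-1}$ with $\Pr(B_{m,j})=\eta t_j$. The events $J,B_{1,1},\dots,B_{w,1}$ are disjoint.

*Data.* Format $(m,j)$ shows, for each $j'\le j$, whether $J\cup B_{m,j'}$ occurred. Format $\top$ shows the state.

*Capacity.* Independently of the state, $\Pr(\tau=\top)=\theta$ and $\Pr(\tau=(m,j))=\pi_j$, where

$$\sum_{j'\ge j}\pi_{j'}=\frac{\theta t_j}{1-t_j}.$$

The constant $\theta$ makes the probabilities add to one. Note that $\Pr(\tau\ge(m,j))=\theta/(1-t_j)$.

For this bidder, $T=1$ if $\tau=\top$ and $J$ occurs. Also, $T=\eta/(\eta+t_j)$ if $\tau=(m,j)$ and $J\cup B_{m,j}$ occurs. Otherwise $T=0$.

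**Lemma B.1.** *With $n$ such bidders and $k$ identical slots, every equilibrium of every mechanism earns at most $n\theta\eta^2+k\eta$.*

**Proof.** Fix a bidder and its rivals' equilibrium strategies. Let $y_q$ be the supremum of the winning probabilities of the submissions available with capacity $q$. Those submissions depend only on $D_q$, and the rivals' types are independent of the bidder's. So $y_q$ is a function of $D_q$. A larger capacity allows more submissions, so $y$ is a monotone score. In equilibrium, the bidder wins with probability $y_\tau$ given its type.

The data of format $(m,j)$ is constant on $J\cup B_{m,j}$. Let $a_{m,j}$ be the value of $y_{(m,j)}$ there, and let $a_{m,0}=0$. Monotonicity on $J$ gives $\Delta_{m,j}=a_{m,j}-a_{m,j-1}\ge0$. Since $y_\top\le1$,

$$E[\mu y_\tau]\le\eta^2\Big(\theta+\sum_{m,j}\Delta_{m,j}\frac{\theta t_j}{1-t_j}\Big).$$

Next, we have

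$$y_\tau\ge\sum_{(m,j)\le\tau}\Delta_{m,j}\mathbf 1_{B_{m,j}}.$$

Indeed, at most one $m$ contributes to the sum. If $j$ is the largest index that contributes, the sum is $a_{m,j}=y_{(m,j)}\le y_\tau$. Taking expectations,

$$Ey_\tau\ge\eta\sum_{m,j}\Delta_{m,j}\frac{\theta t_j}{1-t_j}.$$

So $E[\mu y_\tau]\le\theta\eta^2+\eta\,Ey_\tau$. Sum over bidders, whose winning probabilities add to at most $k$. ∎

**Proof of Theorem 3.2.** Take $t_j=1-r^{h-j}$, and extend this formula to $t_0=\beta$ and $t_h=0$. Then $(t_{j-1}-t_j)/(1-t_j)=1-r$ for $j=1,\dots,h$. Summation by parts and Eq. (1) give

$$w\sum_{j=1}^{h-1}\pi_j(\beta-t_j)=w\theta\sum_{j=1}^{h}(t_{j-1}-t_j)\frac{t_j}{1-t_j}=w\theta\,[h(1-r)-\beta]=\theta(1-\beta).$$

Since $w\sum_j\pi_j=1-\theta$, it follows that $w\sum_j\pi_jt_j=\beta-\theta$. Hence

$$\rho:=\Pr(T>0)=\eta^2+\eta w\sum_j\pi_jt_j=\eta(\eta+\beta-\theta).$$

Let $k=\lceil(1+\eta)\rho n\rceil$ and let $n\to\infty$. With probability tending to one, there are slots for all bidders with $T>0$. Since $T\le1$, we get $\mathrm{OPT}/n\to ET=\eta^2$. By Lemma B.1, the ratio of equilibrium revenue to OPT is at most

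$$\theta+(1+\eta)(\eta+\beta-\theta)+o(1).$$

Choose $\eta$ small and then $n$ large. ∎

The example does not depend on bidders seeing their data in advance. Give the states outside $J$ distinct positive values below $\zeta$. Then a bidder who knows only $\mu$ and $\tau$ knows its type. Equilibrium revenue exceeds the bound of Lemma B.1 by at most $k\zeta$, and OPT does not fall.

**Proof of Corollary 3.3.** By Eq. (1) and $1-r\le-\ln r$,

$$1-\beta=w[h(1-r)-\beta]\le w[-\ln(1-\beta)-\beta]\le\frac{w\beta^2}{2(1-\beta)}.$$

So $\beta\ge1/(1+\sqrt{w/2})$, and Theorem 3.1 gives the lower bound.

For the upper bound, embed the example with $h=2$. Let $w$ incomparable formats play the roles of $(1,1),\dots,(w,1)$, and let the greatest element be $\top$. Every other format shows the data of those formats $(m,1)$ that lie below it, and has probability zero as a capacity. The proofs of Lemma B.1 and Theorem 3.2 are unchanged. For $h=2$, Eq. (1) gives $r=\sqrt w/(1+\sqrt w)$, so

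$$\beta(w,2)=\frac{1+2\sqrt w}{(1+\sqrt w)^2}<\frac2{1+\sqrt w}.\qquad\blacksquare$$

**Proof of Proposition 4.1.** Take $w=k=1$, $t_j=1-j/h$, and $n=\lceil1/(\theta\eta)\rceil$. Fix $h$ and let $\eta\to0$. Lemma B.1 bounds revenue by $(2+o(1))\eta$. Also,

$$\frac{\mathrm{OPT}}\eta=\int_0^{1/\eta}\Pr\Big(\max_iT_i>u\eta\Big)\,du .$$

For $u>1/t_{h-1}$, only $T_i=1$ contributes. The integrand is then $1-(1-\theta\eta^2)^n\sim\eta$, so this range contributes $1+o(1)$. For almost every smaller $u$, the number of bidders with $T_i>u\eta$ converges to a Poisson variable with mean

$$\lambda_h(u)=\frac1\theta\sum_{j:\ t_j<1/u}\pi_jt_j .$$

So $\mathrm{OPT}/\eta\to1+\int_0^\infty(1-e^{-\lambda_h(u)})\,du$.

Now let $h\to\infty$. The numbers $\pi_j/\theta$ are increments of $t/(1-t)$. So $\lambda_h(u)\to\infty$ for $u<1$. For $u>1$, put $z=1/(u-1)$. Then

$$\lambda_h(u)\to\int_0^{1/u}\frac{t\,dt}{(1-t)^2}=z-\ln(1+z).$$

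By Fatou's lemma, the lower limit as $h\to\infty$ of $\lim_{\eta\to0}\mathrm{OPT}/\eta$ is at least

$$2+\int_0^\infty\frac{1-(1+z)e^{-z}}{z^2}\,dz=2+\int_0^\infty e^{-z}\,dz=3,$$

where the first equality is integration by parts. Choose $h$ large and then $\eta$ small. ∎

## Appendix C. Proofs of Theorems 4.2 and 5.1

**Proof of Theorem 4.2.** As in Appendix A, $x_i(z)$ is nondecreasing in the bid $z$ and in the bidder's score. The bidder's utility is

$$\mu_i\Big[(b_i-z)x_i(z)+\int_0^zx_i(u)\,du\Big].$$

For each format, this is maximized at $z=b_i$, where it equals $\mu_i\int_0^{b_i}x_i(u)\,du$. That quantity is nondecreasing in the score, so submitting the capacity is optimal.

Condition on $b$. The argument of Appendix A, with each $x_i$ multiplied by $\varphi_i(b_i)$, gives

$$E\Big[\sum_i\varphi_i(b_i)x_i\mu_i\ \Big|\ b\Big]\ge\beta\,E\big[f(\varphi_1(b_1)T_1,\dots,\varphi_n(b_n)T_n)\ \big|\ b\big].\tag{4}$$

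This proves (a).

For (b), we use Myerson's (1981) identity: a bidder's expected payment under the stated prices equals the expectation of its virtual value times its number of responses. Lexicographic tie-breaking gives $x_i=0$ whenever $\varphi_i(b_i)=0$. So expected revenue is the expectation of the left side of Eq. (4). By Myerson's theorem, optimal revenue with public rates $T_i$ is the expected maximum virtual surplus. That is $Ef(\varphi_1(b_1)T_1,\dots,\varphi_n(b_n)T_n)$. ∎

**Proof of Theorem 5.1.** Break ties by bidder index. Revenue and OPT are the same nonnegative combination, with coefficients $\alpha_k-\alpha_{k+1}$, of their values for $k$ identical slots. So consider $k<n$ identical slots, the case $k\ge n$ being trivial. Let $V$ be expected revenue. Write $M_i$ for the score of bidder $i$ at its capacity, and $M_{(k)}$ for the $k$th largest score. The peak score is the case $\ell=w$.

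Fix one bidder, one chain, and $u>0$. Consider the event that some available format in the chain has $U_p\ge u$. Split it according to the first such $p$. The definition of $U_p$ shows that the conditional mean of $\mu$ on the event is at least $u$. Summing over the $\ell$ chosen chains gives

$$u\Pr(M_i\ge u)\le\ell\,E[\mu_i;\ M_i\ge u].\tag{5}$$

The same holds with $M_i>u$ in both places, and both versions are trivial for $u=0$.

Let $Y_i$ be the $k$th largest score among the rivals of $i$. Given their scores, the event that $i$ wins is either $\{M_i\ge Y_i\}$ or $\{M_i>Y_i\}$.

First take $\ell=w$. Each winner has $Y_i=M_{(k+1)}$. Applying Eq. (5) conditionally on the rivals and summing gives $k\,EM_{(k+1)}\le wV$. Each loser has $T_i\le M_i\le M_{(k+1)}$. The winners' values of $T_i$ have expected sum $V$. Hence

$$\mathrm{OPT}\le V+k\,EM_{(k+1)}\le(w+1)V .$$

For general $\ell$, let $v$ be a median of $M_{(k)}$. With probability at least $1/2$, all $k$ winners have scores at least $v$. Apply Eq. (5), with threshold $\max(v,Y_i)$, to the event that $i$ wins and $M_i\ge v$. Summing gives $kv/2\le\ell V$.

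Also, bidder $i$ wins if $T_i>v$, the chain containing $\tau_i$ is chosen, and $Y_i\le v$. Given the bidder's type, the last two events are independent. Their probabilities are $\ell/w$ and at least $1/2$, since $Y_i\le M_{(k)}$. So

$$V\ge\frac\ell{2w}\sum_iE[T_i;\ T_i>v].$$

Combining the two bounds,

$$\mathrm{OPT}\le kv+\sum_iE[T_i;\ T_i>v]\le\Big(2\ell+\frac{2w}\ell\Big)V .$$

For $\ell=\lceil\sqrt w\,\rceil$, the factor is at most $4\sqrt w+2$. ∎
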